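# Learning a Barron tilt of the Gaussian has statistical query cost $d^{\tilde\Theta(B^{2/5})}$ at every fixed noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) learn a distribution $p_0\propto e^f\gamma$ at a dimension-independent statistical rate when $\gamma$ is the standard Gaussian and $f$ is a Barron function. We ask how much computation this takes, and how much of it the noise of the forward process removes. If $f$ has Barron norm at most $B$, we prove that learning the noised distribution $p_t$ to fixed small accuracy has worst-case statistical query cost $d^{\kappa}$, where, up to a factor $B^{o(1)}$,
$$1+\kappa\approx 1+\min\Big\{B^{2/3},\ \Big(\frac{B}{e^{2t}-1}\Big)^{2/5}\Big\}.$$
At every fixed $t>0$ the exponent is $B^{2/5}$ up to logarithms. The lower bound also holds for estimating the score at the single time $t$. The upper bound uses $O(\log d)$ samples. The proof determines how many coordinates of a Barron tilt must be examined together to see that it is not Gaussian.

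## 1 Introduction

An SGM adds Gaussian noise to data, estimates the score of the noised distribution, and reverses the noising process (Song et al., 2021). Its statistical theory looks for structural assumptions under which the score can be estimated in high dimension. Cole and Lu (2024) proposed the model
$$p_0(x)=\frac1Z\exp\Big(-\frac{|x|^2}{2}+f(x)\Big),$$
where $f$ has low complexity. Their first example is a Barron function $f$, and in that case we call $p_0$ a *Barron tilt*. They obtain dimension-independent sample complexity rates, both for the score at each fixed time and for the generated distribution.

These guarantees concern an exact empirical risk minimizer at each noise level. They do not say how hard it is to find a good estimator, or which noise levels are the expensive ones.

A linear heuristic suggests that noise helps enormously. The Ornstein–Uhlenbeck semigroup $P_t$ damps Hermite polynomials of degree $k$ by $e^{-tk}$. So if $f$ has Barron norm $B$, then $P_tf$ is close to a polynomial of degree $O(t^{-1}\log B)$, which suggests a cost of $d^{O(t^{-1}\log B)}$. However, the semigroup acts on $e^f$, and there the same argument only gives $d^{O(B^2/t)}$. We show that the true exponent at a fixed noise level is neither $\log B$ nor $B^2$, but $B^{2/5}$.

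### 1.1 Our contributions

1. We determine the exponent of $d$ in the statistical query (SQ) cost of learning $p_t$, for all $t\ge0$. The bounds match up to constants for $t\le B^{-2/3}$, up to logarithms for fixed $t>0$, and up to $B^{o(1)}$ uniformly in $t$.
2. We prove the same lower bounds for score estimation at a fixed time.
3. At $t=0$ we also determine the dependence on the total variation error $\epsilon$, up to a factor $\log(1/\epsilon)$.

### 1.2 Related work

Statistical guarantees for Barron energies are due to Domingo-Enrich et al. (2021) for energy-based models and to Cole and Lu (2024) for SGMs. Known computational lower bounds concern other classes. Diakonikolas, Kane and Stewart (2017) hide a moment-matching distribution in an unknown direction, and Chen, Li and Li (2022) realize such distributions as ReLU pushforwards. Song (2024) proves that score estimation is cryptographically hard for Gaussian pancakes. Wang (2026) gives an SQ lower bound for score estimation in a model with hidden structure. Dogariu and Bruna (2026) bound the width of shallow score networks from below, and Xun and Price (2026) bound the score queries needed by a sampler. To our knowledge, no earlier work gives matching bounds in terms of the norm of the log-density, or finds their dependence on the noise level.

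Several of our tools have precedents.

- Goel, Karmalkar and Klivans (2019) connect ReLU learning under the Gaussian with sparse parities.
- Our search for relevant coordinates follows the leap principle of Abbe et al. (2023) and Joshi et al. (2024). We use the cost measure of the latter.
- Lemma 1 combines the head–tail decomposition of Diakonikolas, Gopalan et al. (2010) with band-limited mollification, as in Diakonikolas, Kane and Nelson (2010).
- Haramaty, Lee and Viola (2018) show that bounded independence plus noise fools product tests. Here an entropy bound lets it fool all tests.
- Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018) repair almost $k$-wise independent distributions. Our repair must also control the Barron norm of the log-density.
- The SQ bound uses the designs of Nisan and Wigderson (1994) and the Bessel inequality argument of Szörényi (2009).

### 1.3 Notation

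We write $\gamma$ for the standard Gaussian measure in any dimension. For functions, $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ refer to $\gamma$. For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell^1$ norm. For matrices, $\|\cdot\|$ is the operator norm. For a set $U$ of coordinates, $p^U$ is the marginal of $p$, and $E_U$ is conditional expectation given $x_U$ under $\gamma$. A distribution is **$k$-wise Gaussian** if $p^U=\gamma$ whenever $|U|\le k$. The positive constants $c,C$ may change from line to line, and are universal unless stated otherwise.

## 2 Background

### 2.1 A primer on SGMs

The forward process $dX_t=-X_t\,dt+\sqrt2\,dW_t$ with $X_0\sim p_0$ has the marginal laws $p_t$ of
$$e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z,\qquad Z\sim\gamma\text{ independent of }X_0.$$
Its noise-to-signal ratio is $\lambda_t=e^{2t}-1$. If $p_0=h\gamma$, then $p_t=(P_th)\gamma$, and the score is $-x+\nabla\log P_th(x)$. An SGM whose reverse process is stopped at noise level $t$ produces an estimate of $p_t$.

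### 2.2 Neural networks

As in Cole and Lu (2024), the Barron norm is
$$\|f\|_{\mathcal B}=\inf\int|a|\,(\|w\|_1+|b|)\,d\mu,$$
where the infimum is over probability measures $\mu$ with $f(x)=\int a\,(w\cdot x+b)^+d\mu(a,w,b)$ for all $x$. If $g\in C^2(\mathbb R)$ and $g,g'$ vanish at $-\infty$, the identity $g(s)=\int g''(u)(s-u)^+du$ gives
$$\|g(w\cdot x)\|_{\mathcal B}\le\int|g''(u)|\,(\|w\|_1+|u|)\,du.\tag{1}$$

### 2.3 Statistical queries

An SQ algorithm of tolerance $\tau$ adaptively chooses functions $\psi:\mathbb R^d\to[-1,1]$, and for each one receives a number within $\tau$ of $\int\psi\,dp_0$ (Kearns, 1998). It may be randomized, and it must succeed with probability $2/3$ against every valid oracle. If it makes $\nu$ queries, its **cost** is $1+\nu/\tau^2$.

Each coordinate of the gradient of the denoising score matching risk is an expectation under $p_0$. The model therefore includes training any architecture with clipped gradients that are known to within $\tau$.

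## 3 Problem and main results

**Assumption 1.** The data distribution belongs to $\mathcal P_d(B)$, the set of laws $p_0\propto e^f\gamma$ on $\mathbb R^d$ with $\|f\|_{\mathcal B}\le B$. We take $B\ge2$ and $0<\epsilon\le1/240$.

Let $\mathrm{cost}_d$ be the infimal cost of an SQ algorithm that, for every $p_0\in\mathcal P_d(B)$, returns $\hat p$ with $TV(\hat p,p_t)\le\epsilon$. Define
$$\kappa(B,\epsilon,t)=\limsup_{d\to\infty}\frac{\log\mathrm{cost}_d}{\log d},\qquad K(B,t)=\min\{B^{2/3},(B/\lambda_t)^{2/5}\},$$
with $K(B,0)=B^{2/3}$. Our lower bounds also hold with $\liminf$ in place of $\limsup$.

### 3.1 General results

**Proposition 1** (Cost of learning at noise level $t$). *For all $t\ge0$ and $\theta>0$,*
$$c_\theta B^{-\theta}K(B,t)\le1+\kappa(B,\epsilon,t)\le C\epsilon^{-2}\,(1+K(B,t)).$$
*The factor $c_\theta B^{-\theta}$ can be replaced by $c\min(1,t)^{2/5}(\log B)^{-7/5}$. If $t\le B^{-2/3}$, it can be replaced by $c$.*

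Thus noise does not change the order of the exponent until $t\approx B^{-2/3}$. After that, the exponent scales as the $2/5$ power of the signal-to-noise ratio.

**Proposition 2** (Cost of score estimation at a fixed time). *The lower bounds of Proposition 1 also hold for the task of returning a vector field $\hat{\mathbf s}$ with $\int|\hat{\mathbf s}-\nabla\log p_t|^2dp_t\le\epsilon^2$.*

This is the fixed-time estimation task studied by Cole and Lu. Without early stopping, we can also track the accuracy.

**Proposition 3** (Dependence on the accuracy).
$$c\,(B/\epsilon)^{2/3}\le1+\kappa(B,\epsilon,0)\le C\,(B/\epsilon)^{2/3}\log(1/\epsilon).$$

Both upper bounds are attained by an explicit algorithm. If $k$ is the stated upper bound, it uses $C'\log d$ samples and $C'd^k\log d$ operations, where $C'=C'(B,\epsilon,t)$. The constant $C'$ is very large, and we do not optimize it.

### 3.2 Examples

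The lower bounds come from three families of Barron tilts that are exactly $k$-wise Gaussian but remain far from Gaussian after noise.

**A single wave.** The first example oscillates along the sum of $4k$ coordinates.

**Proposition 4.** *For $k\ge1$ and $0<a\le1/2$, there is a $k$-wise Gaussian Barron tilt of norm at most $Cak^{3/2}$ such that $TV(p_t,\gamma)\ge a/40$ for all $t\le c/k$.*

**A pseudorandom generator.** Noise quickly destroys a single wave. In the second example, many waves of a short seed bias a long string of output coordinates. The biases are determined by the seed, and this remains visible after heavy noise.

**Proposition 5.** *For $k\ge1$ and $t\ge0$, there is a $k$-wise Gaussian Barron tilt of norm at most $Ce^{2t}k^{5/2}\log^{7/2}(2ke^{2t})$ such that $TV(p_t,\gamma)\ge1/20$.*

**A Riesz product.** The third example covers the intermediate times.

**Proposition 6.** *For each integer $\ell\ge2$ there are $c_\ell,C_\ell,q_\ell>0$ with the following property. Let $q\ge q_\ell$ and $k\ge r:=q^{2\ell}$ be integers. There is a $k$-wise Gaussian Barron tilt of norm at most $C_\ell\,q^7rk^{3/2}\log k$ such that $TV(p_t,\gamma)\ge1/2$ for all $t\le c_\ell\,r/(q^{10}k\log k)$.*

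## 4 Conclusion

For fixed norm and accuracy, Barron tilts can be learned in time polynomial in $d$. In the SQ model, the degree of that polynomial must grow as a power of the norm, and a fixed amount of noise only lowers the power from $2/3$ to $2/5$.

Three questions remain. We do not know whether the loss $B^{-\theta}$ at intermediate times can be removed. For score estimation we have proved only the lower bound. Finally, our lower bounds do not cover algorithms outside the SQ model, and a reduction from a standard hardness assumption would be of interest.

# Appendix

## A Properties of Barron tilts and local functions

Write $\sigma_{w,b}(x)=(w\cdot x+b)^+-b^+$. Let $\mathcal P^+(B)$ consist of the laws $p=h\gamma$, in any dimension, with
$$\log h=\mathrm{const}+\int\sigma_{w,b}\,d\mu(w,b),\tag{2}$$
where $\mu$ is a signed measure on $\{\|w\|_1\le1\}\times\mathbb R$ of total variation at most $B$. This class is closed under conditioning on coordinates, and $\mathcal P_d(B)\subset\mathcal P^+(2B)$. It therefore suffices to prove the upper bounds for $\mathcal P^+(B)$.

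In both classes $\log h$ is $B$-Lipschitz, and hence so are $\log E_Uh$ and $\log P_th$. The Gaussian log-Sobolev inequality and its standard consequences (Bakry et al., 2014) give
$$KL(p\|\gamma)\le\tfrac12\int|\nabla\log h|^2dp\le\tfrac12B^2,\qquad\|h\|_r\le e^{rB^2/2},\qquad KL(p_t\|\gamma)\le e^{-2t}KL(p\|\gamma).\tag{3}$$

A function is **$k$-local** if it is a sum of $L^2$ functions of at most $k$ coordinates each. The Hoeffding components $g^{=T}=\sum_{U\subset T}(-1)^{|T\setminus U|}E_Ug$ are orthogonal, and $\Pi_kg=\sum_{|T|\le k}g^{=T}$ is the orthogonal projection onto $k$-local functions. In dimension $N$,
$$\Pi_k=\sum_{|U|\le k}c_UE_U,\qquad\sum_U|c_U|\le\Lambda:=\min\{3^N,(2N+1)^k\}.\tag{4}$$
The projection $\Pi_k$ commutes with $P_t$, and $\|(I-\Pi_k)P_tg\|_2\le e^{-tk}\|g\|_2$. For $p=h\gamma$, put
$$\delta_k(p)=\|\Pi_kh-1\|_2.$$
This vanishes exactly when $p$ is $k$-wise Gaussian.

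We use two further published facts.

- (Bourgain, 1980.) We have $\|\Pi_kg\|_4\le C_k\|g\|_4$, where $C_k$ is independent of the dimension.
- (Davidson and Szarek, 2001.) For an $n\times r$ standard Gaussian matrix with $r\le n$, each of the events $s_{\max}>\sqrt n+\sqrt r+u$ and $s_{\min}<\sqrt n-\sqrt r-u$ has probability at most $e^{-u^2/2}$.

## B High-level proof sketch

The exponent is governed by the largest $k$ for which a $k$-wise Gaussian Barron tilt can be far from Gaussian at time $t$. Such an example can be hidden among $d$ coordinates, which forces a cost of order $d^{k+1}$. If no example exists, even approximately, then searching sets of $k$ coordinates finds all the structure that matters.

**Step 1: the price of entropy.** A $k$-wise Gaussian tilt of norm $B$ has relative entropy $O(Bk^{-3/2})$.

**Step 2: the entropy needed to survive noise.** A $k$-wise Gaussian law that is far from Gaussian at time $t$ has relative entropy $\Omega(\max(1,\lambda_tk))$.

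Together these give $B\gtrsim k^{3/2}\max(1,\lambda_tk)$, which is $k\lesssim K(B,t)$. The examples show that this is nearly sharp. We first build them to be almost $k$-wise Gaussian, and then correct them exactly inside an algebra of Barron functions.

## C Proofs of the upper bounds

Write $J(p)=KL(p\|\gamma)+KL(\gamma\|p)=\langle h-1,\log h\rangle$.

**Lemma 1.** *If $p\in\mathcal P^+(B)$ and $k\ge3$, then $J(p)\le CB\,(k^{-3/2}+\delta_k(p))$.*

*Proof.* Put $\ell=\lfloor k/3\rfloor$. We first construct polynomials $Q_b,R_b$ of degree at most $2\ell$, depending continuously on $b\in\mathbb R$, such that
$$|(s+b)^+-Q_b(s)|\le R_b(s),\qquad\|R_b\|_1\le C/\ell,\qquad\|R_b\|_2\le C.\tag{5}$$
Let $\psi$ be an even Schwartz probability density with Fourier support in $[-1,1]$. Put $g=\psi*(\cdot)^+$ and $\rho=\psi*(1+s^2)^{-1}$. The function $g(s)-s^+$ decays rapidly and $\rho(s)\ge c/(1+s^2)$, so $|g(s)-s^+|\le C_0\rho(s)$. By Bernstein's inequality, all derivatives of $g$ and $\rho$ of positive order are bounded by $1$.

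Set $\omega^2=\ell/e^3$. Let $Q_b$ and $\tilde R_b$ be the Taylor polynomials of degree $2\ell-1$ at $s=0$ of $\omega^{-1}g(\omega(s+b))$ and $C_0\omega^{-1}\rho(\omega(s+b))$. The remainders are at most $\mathcal E$ and $C_0\mathcal E$, where $\mathcal E(s)=\omega^{-1}(\omega s)^{2\ell}/(2\ell)!$. We have
$$\|\mathcal E\|_2\le\omega^{-1}\omega^{2\ell}(4\ell)^\ell(e/2\ell)^{2\ell}=\omega^{-1}e^{-\ell}.$$
Then $R_b=\tilde R_b+(C_0+1)\mathcal E$ satisfies the first inequality in (5). The other two follow from $R_b\le C_0\omega^{-1}\rho(\omega(s+b))+(2C_0+1)\mathcal E$, since $\rho$ is bounded and integrable.

Now let $\|w\|_1\le1$, and let $H$ index the $\ell$ largest entries of $w$ in absolute value. Then $\alpha=|w_{H^c}|\le\ell^{-1/2}$. If $\alpha=0$, then $\sigma_{w,b}$ is itself $k$-local. Otherwise apply (5) with $s=w_{H^c}\cdot x_{H^c}/\alpha$ and bias $(w_H\cdot x_H+b)/\alpha$, and multiply by $\alpha$. In either case we get $3\ell$-local functions $Q,R$ with
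$$|\sigma_{w,b}-Q|\le R,\qquad\|R\|_1\le C\ell^{-3/2},\qquad\|Q\|_2+\|R\|_2\le C.$$
Therefore
$$|\langle\sigma_{w,b},h-1\rangle|\le|\langle Q,h-1\rangle|+\langle R,h-1\rangle+2\|R\|_1\le C(\delta_k(p)+k^{-3/2}).$$
Integrating against $\mu$ in (2) finishes the proof. ∎

An entropy bound does not control $\|h\|_2$, so we must truncate $h$. Truncation destroys bounded independence, but a one-sided form of it survives when we test against squares.

**Lemma 2.** *Let $p=h\gamma$ be a probability measure with $h\in L^2$. For $L\ge2$, put $\phi=\min(h,L)-1$ and $\beta=\|(h-L)^+\|_1$. Suppose that $|u|\le1$ and $\|(I-\Pi_k)u\|_2\le z$. Then, for $0<\alpha\le1$,*
$$2\alpha\langle u,\phi\rangle\le\beta+\alpha^2\|\phi\|_1+4Lz+C_k\,\delta_{2k}(p).$$

*Proof.* Let $v=1+\alpha u$ and $\bar v=\Pi_kv$. The function $\bar v^2$ is nonnegative and $2k$-local, and $\|\bar v^2\|_2\le C_k$ by Bourgain's theorem. Since $\phi\le h-1$,
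$$\langle\bar v^2,\phi\rangle\le\langle\bar v^2,h-1\rangle\le C_k\delta_{2k}(p).$$
Also $|\phi|\le L$ and $\|v^2-\bar v^2\|_1\le4z$. Finally $\int\phi\,d\gamma=-\beta$, so $\langle v^2,\phi\rangle\ge-\beta+2\alpha\langle u,\phi\rangle-\alpha^2\|\phi\|_1$. Combining these bounds proves the claim. ∎

Let $\mathcal N_\rho$ be the Markov operator that resamples each coordinate from $\gamma$, independently with probability $\rho$. Put $\mathcal T_\rho=2\mathcal N_\rho-\mathcal N_{2\rho}$.

**Lemma 3.** *If $\rho\le1/4$ and $\|w\|_1\le1$, then $\|(I-\mathcal T_\rho)\sigma_{w,b}\|_1\le C\rho^{3/2}$.*

*Proof.* Assume $w\ne0$. Assign each coordinate independently to $A$, $A'$ or $D$, with probabilities $\rho,\rho,1-2\rho$. Then $I-\mathcal T_\rho$ is the average of $(I-E_{A^c})(I-E_{A'^c})$.

Fix the partition. Let $Y,Y'$ be the changes in $w\cdot x$ caused by resampling $A$ and $A'$. The operator above gives a conditional expectation of the second difference of the ReLU with increments $Y,Y'$. As a function of the independent Gaussian $w_D\cdot x_D$, this second difference has absolute value at most $\min(|Y|,|Y'|)$, and its absolute value has Lebesgue integral $|YY'|$. Its expected absolute value is therefore at most
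$$C\min\Big\{|w_A|,\ |w_{A'}|,\ \frac{|w_A||w_{A'}|}{|w_D|}\Big\}\le C\,\frac{|w_A||w_{A'}|}{|w|}.$$
Given $A$, the mean of $|w_{A'}|$ is at most $\sqrt{2\rho}\,|w|$. The mean of $|w_A|$ is at most $\rho\|w\|_1$. ∎

**Lemma 4.** *Let $B\ge1$ and $0<\epsilon\le1/2$. For a sufficiently large universal $C$, suppose that either*

*(a) $k\ge C\epsilon^{-2}(1+K(B,t))$, or*

*(b) $k\ge C(B/\epsilon)^{2/3}\log(1/\epsilon)$.*

*Then there is $\delta_0=\delta_0(k,\epsilon)>0$ such that every $p\in\mathcal P^+(B)$ with $\delta_{2k}(p)\le\delta_0$ satisfies $TV(p_t,\gamma)\le\epsilon$.*

*Proof.* Take $\delta_0\le k^{-3/2}$, so that $J:=J(p)\le CBk^{-3/2}$ by Lemma 1.

(a) Write $K=K(B,t)$ and $k\ge A(1+K)$, where $A$ is a large multiple of $\epsilon^{-2}$. If $K=B^{2/3}$, then $J\le CA^{-3/2}$, and Pinsker's inequality suffices.

Otherwise $K^{5/2}=B/\lambda_t$ and $\lambda_tK>1$. Put $s=\min(t,1)$. Since $\lambda_t\le7t$ for $t\le1$, we have $sk\ge A/7$ and $e^{-2(t-s)}\le Cs/\lambda_t$. By (3), the density $g=P_{t-s}h$ satisfies
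$$KL(g\gamma\|\gamma)\le CsK^{5/2}k^{-3/2}\le CA^{-5/2}sk,\qquad\delta_{2k}(g\gamma)\le\delta_0.$$
Apply Lemma 2 to $g$ with $L=e^{sk/2}$. The truncated mass satisfies
$$\beta\le\frac{KL(g\gamma\|\gamma)+1}{\log L}\le\frac CA.$$
Choose $u=P_s\,\mathrm{sign}(P_s\phi)$, $z=e^{-sk}$ and $\alpha=A^{-1/2}$. Then $\langle u,\phi\rangle=\|P_s\phi\|_1$, $\|\phi\|_1\le2$ and $Lz\le C/A$. For small $\delta_0$ we obtain $\|P_s\phi\|_1\le CA^{-1/2}$. Hence
$$\|P_th-1\|_1\le\|P_s\phi\|_1+\beta\le CA^{-1/2}\le\epsilon.$$

(b) It suffices to treat $t=0$. Apply Lemma 2 to $h$ with $L=2$. We have $\beta\le J/\log2$ and $\|h-1-\log h\|_1=KL(\gamma\|p)$, so $\|\phi-\log h\|_1\le3J$. By (2) and Lemma 3,
$$\Delta:=\|(I-\mathcal T_\rho)\phi\|_1\le12J+CB\rho^{3/2}.$$
The operator $\mathcal T_\rho$ is self-adjoint, and it multiplies a Hoeffding component on $j$ coordinates by $2(1-\rho)^j-(1-2\rho)^j$. So $u=\frac13\mathcal T_\rho\,\mathrm{sign}\,\phi$ is admissible with $z=e^{-\rho k}$, and $3\langle u,\phi\rangle\ge\|\phi\|_1-\Delta$. Taking $\alpha=1/3$ gives
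$$\|\phi\|_1\le2\Delta+9\beta+72e^{-\rho k}+C_k\delta_0.$$
Thus $\|h-1\|_1\le C(Bk^{-3/2}+B\rho^{3/2}+e^{-\rho k})+C_k\delta_0$. Choose $\rho=c(\epsilon/B)^{2/3}$ with $c$ small, and then take $\delta_0$ small. ∎

**Lemma 5.** *Suppose that every $p\in\mathcal P^+(B)$ with $\delta_k(p)\le\delta_0$ satisfies $TV(p_t,\gamma)\le\epsilon/4$. Then, for $p\in\mathcal P^+(B)$ on $\mathbb R^d$, one can learn $p_t$ to error $\epsilon$ with $C'd^k$ queries of tolerance $1/C'$, where $C'=C'(B,k,\delta_0,\epsilon)$. With probability $2/3$, all the queries can be answered from $C'\log d$ samples.*

*Proof.* **A stopping condition.** Suppose that a set $S$ of coordinates satisfies
$$TV(p^{S\cup T},p^S\otimes\gamma)\le\tau\quad\text{for all }T\subset S^c\text{ with }|T|\le k.\tag{6}$$
Let $g\gamma\in\mathcal P^+(B)$ be the conditional law given $x_S$. By (2), $|\partial_j\log g|\le a_j:=\int|w_j|\,d|\mu|$, and $\sum_ja_j\le B$. Let $U$ consist of the $N$ indices in $S^c$ with the largest $a_j$, or all of $S^c$ if there are fewer. This set does not depend on $x_S$. The Poincaré inequality in the remaining coordinates and (3) give
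$$\|g-E_Ug\|_2\le Be^{B^2}N^{-1/2}.$$
Moreover, by Hölder's inequality,
$$\|\Pi_kE_Ug-1\|_2\le\sum_{T\subset U,\,|T|\le k}\|E_Tg-1\|_2\le\sum_{T\subset U,\,|T|\le k}\|E_Tg-1\|_1^{1/3}\,\|E_Tg-1\|_4^{2/3}.$$
Average over $x_S\sim p^S$. By (3) and (6),
$$\mathbb E\,\delta_k(g\gamma)\le Be^{B^2}N^{-1/2}+C_B(N+1)^k\tau^{1/3}.$$
Choose $N$, and then $\tau\le\epsilon$, so that this is at most $\epsilon\delta_0/4$. Both choices are independent of $d$ and $S$. By Markov's inequality and the hypothesis, noising the coordinates in $S^c$ brings $p$ within $\epsilon/2$ of $p^S\otimes\gamma$. Noising $S$ as well gives
$$TV(p_t,(p^S)_t\otimes\gamma)\le\epsilon/2.$$

**Estimating marginals.** Let $|V|\le k(B^2/\tau^2+1)$. The function $E_Vh$ has a $B$-Lipschitz logarithm and $L^2$ norm at most $e^{B^2}$. So $p^V$ has small mass outside a large cube, and $E_Vh$ is nearly constant, in ratio, on each cell of a fine grid in that cube. Querying the cell indicators gives an estimate $\hat p^V$, equal to $\gamma$ times a step function, with $TV(\hat p^V,p^V)\le\tau/8$. The grid and the tolerance depend only on $B,k,\tau$.

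**The algorithm.** Start with $S=\emptyset$, and estimate every distance in (6) to within $\tau/4$. If an estimate exceeds $3\tau/4$, add that set $T$ to $S$ and repeat. Otherwise (6) holds, and we output $(\hat p^S)_t\otimes\gamma$.

By the chain rule and Pinsker's inequality, each addition increases $KL(p^S\|\gamma)$ by at least $\tau^2/2$. By (3) there are at most $B^2/\tau^2$ additions, which gives the query bound. All possible queries belong to a fixed list of at most $C'd^{C'}$ indicators. Hoeffding's inequality and a union bound give the sample bound. ∎

Lemma 4 with accuracy $\epsilon/4$, followed by Lemma 5 with $2k$ in place of $k$, proves the upper bounds in Propositions 1 and 3.

## D Exact correction of marginals

For a matrix $M$ with $l\ge0$ rows and $\xi\in\mathbb R^l$, define the **packet**
$$G_{M,\xi}(x)=e^{i\xi\cdot Mx-|Mx|^2/2}=\mathbb E_{\zeta\sim N(\xi,I)}\,e^{i\zeta\cdot Mx}.$$
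With $C_1$ a large universal constant, its weight is
$$W(M,\xi)=C_1^l\,(1+|\xi|^2)(1+\|M\|_*),\qquad\|M\|_*=\max_{|\vartheta|\le1}\|M^\top\vartheta\|_1.$$
The case $l=0$ is the constant $1$, which has weight $1$. Let $\|u\|_{\mathcal A}$ be the infimum of $\sum_j|c_j|W(M_j,\xi_j)$ over countable representations $u=\sum_jc_jG_{M_j,\xi_j}$. This quantity is countably subadditive and dominates $\|u\|_\infty$. We write $M_V$ for $M$ with its columns outside $V$ set to zero.

**Lemma 6.** *We have $\|uv\|_{\mathcal A}\le\|u\|_{\mathcal A}\|v\|_{\mathcal A}$ and*
$$\|E_VG_{M,\xi}\|_{\mathcal A}\le W(M,\xi)\exp\Big(-\frac{|M_{V^c}^\top\xi|^2}{2+2\|M\|^2}\Big).\tag{7}$$
*In particular, $E_V$ is a contraction for $\|\cdot\|_{\mathcal A}$. For real $u$, we have $\|u\|_{\mathcal B}\le\|u\|_{\mathcal A}$.*

*Proof.* Multiplying two packets stacks their matrices and their vectors. Under stacking, $l$ and $|\xi|^2$ add, and $\|\cdot\|_*$ is subadditive. This proves the first claim.

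Put $\Sigma=(I+M_{V^c}M_{V^c}^\top)^{-1}$. Integrating out $x_{V^c}$ and completing the square in $\zeta$ gives
$$E_VG_{M,\xi}=\sqrt{\det\Sigma}\;e^{-\xi\cdot(I-\Sigma)\xi/2}\;G_{\Sigma^{1/2}M_V,\,\Sigma^{1/2}\xi}.$$
The new packet has no larger weight, and $I-\Sigma\succeq M_{V^c}M_{V^c}^\top/(1+\|M\|^2)$. This proves (7).

For the last claim, let $l\ge1$. Polar coordinates in $\zeta$ give
$$G_{M,\xi}(x)=\int_{S^{l-1}}g_\vartheta(\vartheta\cdot Mx)\,d\vartheta,\qquad g_\vartheta(s)=(2\pi)^{-l/2}\int_0^\infty e^{irs}r^{l-1}e^{-|r\vartheta-\xi|^2/2}dr.$$
Both $g_\vartheta$ and $g_\vartheta'$ vanish at infinity. The function $F(r)=(r^+)^{l+1}e^{-|r\vartheta-\xi|^2/2}$ lies in $H^2(\mathbb R)$. By Cauchy–Schwarz and Plancherel,
$$\int(1+|s|)\,|g_\vartheta''(s)|\,ds\le C\big(\|F\|_{L^2(dr)}+\|F''\|_{L^2(dr)}\big).$$
Let $\varphi$ be the angle between $\vartheta$ and $\xi$. Put $y=r-\vartheta\cdot\xi$ and $X=\sqrt l+|\xi|$. For $r>0$,
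$$|F|+|F''|\le Cl^2(1+r)^{l+1}e^{-y^2/4}e^{-|\xi|^2\sin^2\varphi/2},\qquad1+r\le Xe^{|y|/\sqrt l}.$$
So both $L^2$ norms are at most $C^lX^{l+1}e^{-|\xi|^2\sin^2\varphi/2}$.

The integral of the last exponential over the sphere is at most $|S^{l-1}|\le C^ll^{-(l-1)/2}$. It is also at most $C^l|\xi|^{-(l-1)}$, by using $2\varphi/\pi\le\sin\varphi\le\varphi$ in polar coordinates on the hemispheres around $\pm\xi$. Hence it is at most $C^lX^{-(l-1)}$.

By (1), the real and imaginary parts of $G_{M,\xi}$ therefore have Barron norm at most $C^lX^2(1+\|M\|_*)$. This is at most $W(M,\xi)/2$ when $C_1$ is large. ∎

**Lemma 7.** *Let $h$ be positive and bounded on $\mathbb R^N$, let $\eta\le1/4$, and let $\Lambda$ be as in (4). Suppose that $\|E_Vh-1\|_{\mathcal A}\le\eta/\Lambda$ whenever $|V|\le2k$. Then there is a real function $u$ with*
$$\|u\|_\infty\le2\eta,\qquad\|\log(1+u)\|_{\mathcal B}\le4\eta,$$
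*such that $h(1+u)\gamma$ is a $k$-wise Gaussian probability measure.*

*Proof.* For $k$-local $v$, let $\|v\|_{\mathrm{loc}}$ be the infimum of $\sum_T\|v_T\|_{\mathcal A}$ over decompositions $v=\sum_{|T|\le k}v_T(x_T)$. Define $\mathcal Lv=\Pi_k((h-1)v)$. We have
$$E_U\big((h-1)v_T\big)=E_U\big((E_{U\cup T}h-1)\,v_T\big).$$
By (4) and Lemma 6, it follows that $\|\mathcal Lv\|_{\mathrm{loc}}\le\eta\|v\|_{\mathrm{loc}}$.

Thus $u=\sum_{j\ge1}(-\mathcal L)^j1$ is real and $k$-local, with $\|u\|_{\mathcal A}\le2\eta$ and $u=-\mathcal L(1+u)$. Consequently
$$\Pi_k(h(1+u))=1+u+\mathcal L(1+u)=1.$$
The power series of the logarithm gives $\|\log(1+u)\|_{\mathcal A}\le4\eta$. ∎

## E Proofs for the examples

In each proof we construct a function $h$, verify the hypothesis of Lemma 7, and take $p=h(1+u)\gamma$.

**Proof of Proposition 4.** Let $n=4k$, $v=n^{-1/2}(1,\dots,1)$ and $s=v\cdot x$. Let $\omega=\Omega\sqrt n$, where $\Omega$ is a large constant. Put
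$$h=1+ae^{-s^2/2}\cos(\omega s).$$
If $|V|\le2k$, then $|v_{V^c}|^2\ge1/2$. So (7) gives $\|E_Vh-1\|_{\mathcal A}\le Ca\omega^2\sqrt n\,e^{-\omega^2/8}$. Since $\Lambda\le3^n$, Lemma 7 applies with $\eta=a/100$.

The function $e^{-js^2/2}\cos^j(\omega s)$ is an average of packets with the single row $\sqrt j\,v$ and with $|\xi|\le\sqrt j\,\omega$. Expanding the logarithm gives
$$\|\log h\|_{\mathcal A}\le C\omega^2\sqrt n\sum_{j\ge1}a^j\sqrt j\le Cak^{3/2}.$$

Finally, $h-1=a\,\mathbb E\cos(\zeta s)$ with $\zeta\sim N(\omega,1)$. By Jensen's inequality,
$$\langle\cos(e^{-t}\omega s),P_th-1\rangle\ge\frac a2\,\mathbb E\,e^{-t\zeta^2-(\zeta-\omega)^2/2}\ge\frac a2\,e^{-t(\omega^2+1)-1/2}.$$
This is at least $a/10$ when $t\le1/(\omega^2+1)$. Since $\|hu\|_1\le3\eta$, we get $TV(p_t,\gamma)\ge a/40$. ∎

**Proof of Proposition 5.** Let $m\ge2k$, to be chosen below, and let $n=\lceil C_2k\log m\rceil$ with $C_2$ large. There are $v_1,\dots,v_m\in\mathbb R^n$ such that every matrix $M$ formed from at most $2k$ of these rows satisfies
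$$\|M\|\le2,\qquad|M_{V^c}^\top\xi|\ge|\xi|/2\quad\text{for all }\xi\text{ and all }|V|\le2k.\tag{8}$$
Indeed, take $v_j\sim N(0,I/n)$ independently. By the Davidson–Szarek bound, each choice of rows and of $V$ fails with probability at most $2e^{-n/32}$. There are at most $((m+1)(n+1))^{2k}$ choices.

Let $\omega=\Omega\sqrt n$, $\psi(s)=e^{-s^2/2}\sin s$ and $b_j(y)=e^{-(v_j\cdot y)^2/2}\cos(\omega v_j\cdot y)$. On $\mathbb R^n\times\mathbb R^m$, define
$$h(y,x)=\prod_{j=1}^m\Big(1+\tfrac12b_j(y)\psi(x_j)\Big).$$
Since $\psi$ is odd, $h\gamma$ is a probability measure. Under it, $y$ is Gaussian and the $x_j$ are independent given $y$.

*Marginals.* Let $|V|\le2k$. Integrating out an unobserved $x_j$ removes its factor. So $E_Vh-1$ is a sum of at most $4^k$ terms
$$2^{-|I|}\prod_{j\in I}\psi(x_j)\;E_V\prod_{j\in I}b_j,\qquad1\le|I|\le2k.$$
The product of the $b_j$ is an average of packets with rows $v_j$ and $\xi\in\{\pm\omega\}^I$. By (7) and (8),
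$$\|E_Vh-1\|_{\mathcal A}\le C^k\omega^2\sqrt n\,e^{-\omega^2/40}.$$
Since $\Lambda\le(2n+2m+1)^k\le e^{Cn}$, Lemma 7 applies with $\eta=1/100$ for a large constant $\Omega$.

*Norm.* The $i$th power of $b_j(y)\psi(x_j)$ is a combination of two-row packets with $|\xi|^2\le i(1+\omega^2)$ and $\|M\|_*\le C\sqrt{in}$. The absolute values of the coefficients sum to at most $1$. Expanding each logarithm gives $\|\log h\|_{\mathcal A}\le Cm\omega^2\sqrt n\le Cmn^{3/2}$.

*Distance after noise.* Write $b=(b_1,\dots,b_m)$, and consider the statistic
$$\Phi(x)=\sup_{|y|\le10\sqrt n}|b(y)\cdot x|.$$
We have $|b|\le\sqrt m$, and $b$ is $C\omega\sqrt m$-Lipschitz. The image of the ball under $b$ therefore has a $1$-net of size $m^{Cn}$, so $\int\Phi\,d\gamma\le C\sqrt{mn\log m}$.

Now start the forward process from $h\gamma$ and condition on the initial seed $y$. At time $t$ the coordinates $x_j$ are independent. Their second moments are $1$ and their means are $c_0e^{-t}b_j(y)$, where $c_0=\frac12\int s\psi(s)\,d\gamma>0$. Thus $b(y)\cdot x$ has mean $c_0e^{-t}|b(y)|^2$ and variance at most $m$.

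Also $\mathbb E\,b_j^2\ge\frac12(1+2|v_j|^2)^{-1/2}\ge\frac16$. Hence, with probability at least $\frac1{12}-\frac1{100}$, we have both $|b(y)|^2\ge m/12$ and $|y|\le10\sqrt n$.

Suppose that $m\ge Ce^{2t}n\log m$ with $C$ large, and consider the event $\{\Phi\ge c_0e^{-t}m/24\}$. By Chebyshev's inequality, it has probability at least $0.07$ at time $t$. By Markov's inequality, its Gaussian probability is at most $0.01$. The correction changes total variation by at most $\eta$, so $TV(p_t,\gamma)\ge1/20$.

The choice $m=\lceil Ce^{2t}k\log^2(2ke^{2t})\rceil$, with $C$ large, meets the requirement on $m$ and gives the stated norm. ∎

**Proof of Proposition 6.** In this proof, constants may depend on $\ell$. Put $m=\ell r$, so that $q^m=r^{r/2}$.

*Directions.* There are $z_1,\dots,z_m\in\mathbb R^r$ with
$$\Big\|\sum_jz_jz_j^\top\Big\|\le C,\qquad\Big|\sum_j\varepsilon_jz_j\Big|\ge c\quad\text{for all }0\ne\varepsilon\in\{-q,\dots,q\}^m.\tag{9}$$
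To see this, take $z_j\sim N(0,I/r)$ independently. The first bound holds with probability at least $3/4$. If $\varepsilon$ has $i$ nonzero entries, the second fails with probability at most $(2c/\sqrt i)^r$. The quantity $q^ii^{-r/2}$ is log-convex in $i$. It equals $q$ at $i=1$ and is at most $1$ at $i=m$. The total failure probability is thus at most $3^mq(2c)^r$, which is below $1/2$ for small $c$.

Let $n=100k$. There is a linear isometry $O:\mathbb R^r\to\mathbb R^n$ with $|(Oy)_{V^c}|\ge|y|/6$ whenever $|V|\le2k$. Indeed, apply the Davidson–Szarek bound with $u=5\sqrt k$, and use $\binom n{2k}\le e^{10k}$. With positive probability, an $n\times r$ Gaussian matrix has norm at most $16\sqrt k$, and has least singular value at least $3\sqrt k$ after any $2k$ rows are deleted. Take an orthonormal basis of its range.

*The density.* Let $F(\theta)=\sum_{|j|<q}(1-|j|/q)e^{ij\theta}$ be the Fejér kernel. Let $\omega^2=C_3k\log k$ with $C_3$ large. With $y=O^\top x$, put
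$$\varphi(s)=1+(1-q^{-1})\,e^{-s^2/2q}\,(F(\omega s)-1),\qquad h=\prod_{j=1}^m\varphi(z_j\cdot y).$$
Expanding the product writes $h-1$ as a sum of at most $(2q)^m$ packets, indexed by $\varepsilon\ne0$, with coefficients in $[0,1]$. The rows are $Oz_j/\sqrt q$ for $\varepsilon_j\ne0$, and $M^\top\xi=\omega O\sum_j\varepsilon_jz_j$. By (7) and (9), for $|V|\le2k$,
$$\|E_Vh-1\|_{\mathcal A}\le k^{Ck}\omega^2e^{-c\omega^2}.$$
So Lemma 7 applies with $\eta=1/100$.

Since $\varphi\ge1/q$, differentiation gives
$$|(\log\varphi)'|\le C\omega q^3,\qquad|(\log\varphi)''(s)|\le C\omega^2q^6e^{-s^2/4q}.$$
By (1), $\|\log h\|_{\mathcal B}\le Cmq^7\omega^2\sqrt n$, which is the stated norm. By (9), $\log h$ is $C\omega q^3\sqrt r$-Lipschitz in $y$.

*The density is large at a typical sample.* For a large constant $C$, define
$$D(\theta)=Cq^{-1/2}\sum_{|j|\le q}\frac{F(\theta-\pi j/q)}{1+|j|}.$$
If $|\theta-\pi j/q|\le\pi/2q$, then $F(\theta-\pi j/q)\ge cq$ and $F(\theta)+1/q\le Cq/(1+|j|)^2$. Hence $D\ge\sqrt{F+1/q}$. The trigonometric polynomial $D$ has degree less than $q$, and its Fourier coefficients are bounded by its mean $\bar D\le Cq^{-1/2}\log q$. By (9),
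$$\int\prod_jD(\omega z_j\cdot y)\,d\gamma\le\bar D^m\big(1+(2q)^me^{-c\omega^2}\big)\le2\bar D^m.$$
We also have $\varphi(s)\le(1+s^2)(F(\omega s)+1/q)$, and $\sum_j(z_j\cdot y)^2\le Cr$ when $|y|\le2\sqrt r$. Therefore
$$\int_{|y|\le2\sqrt r}\sqrt h\,d\gamma\le C^r(q^{-1/2}\log q)^m.$$
Let $X\sim p$ and $Y=O^\top X$. The law of $Y$ is at most $2h\gamma$, so
$$\mathbb P\big(|Y|\le2\sqrt r,\ h(Y)\le q^{m-r}\big)\le(Cq^{-1/2}\log^\ell q)^r.$$
Since $p$ is $4$-wise Gaussian, $|Y|^2$ has mean $r$ and variance $2r$. Thus, with probability tending to $1$ as $q\to\infty$, uniformly in $k\ge r$,
$$|Y|\le2\sqrt r,\qquad h(Y)\ge q^{m-r}=(\sqrt r/q)^r.\tag{10}$$

*Distance after noise.* Put $\varsigma=\sqrt r/(\omega q^5)$, and choose $t$ with $1-e^{-2t}=\varsigma^2$. Let $Y_t=e^{-t}Y+\varsigma Z$, with $Z\sim\gamma$ independent. Mehler's formula reads
$$P_th(Y_t)=(2\pi\varsigma^2)^{-r/2}\int h(y)\,e^{-|y-e^{-t}Y_t|^2/2\varsigma^2}dy.$$
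Assume (10) and $|Z|\le2\sqrt r$. Then $|Y-e^{-t}Y_t|\le4\varsigma\sqrt r$.

Restrict the integral to the ball of radius $\sqrt r/(\omega q^3)$ around $Y$. This radius is at most $\varsigma\sqrt r$, because $\ell\ge2$. The ball has volume at least $(c/\omega q^3)^r$, and on it $h\ge e^{-Cr}h(Y)$. Hence
$$P_th(Y_t)\ge\Big(\frac{c\sqrt r}{\varsigma\omega q^4}\Big)^r=(cq)^r.$$
The set $\{P_th\ge(cq)^r\}$ therefore has $p_t$-probability tending to $1$. By Markov's inequality, its Gaussian probability is at most $2(cq)^{-r}$. So $TV(p_t,\gamma)\ge1/2$ for large $q$. This distance is nonincreasing in time and $t\ge\varsigma^2/2$, which gives the stated range. ∎

## F Proofs of the lower bounds

**Lemma 8.** *Suppose that some $k$-wise Gaussian $p\in\mathcal P_N(B)$ has $TV(p_t,\gamma)\ge3\epsilon$. Then, over $\mathcal P_d(B)$, learning $p_t$ to total variation error $\epsilon$ costs $\Omega(d^{k+1})$ as $d\to\infty$. The same holds for estimating its score to $L^2(p_t)$ error $\epsilon$.*

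*Proof.* Write $p=h\gamma$, and note that $k<N$. For $d\ge2N^2$, choose a prime $q\in[d/2N,d/N]$ and identify $[N]\times\mathbb F_q$ with a subset of the coordinates. For each polynomial $A$ over $\mathbb F_q$ of degree at most $k$, let $h_A$ be $h$ evaluated on the coordinates $(i,A(i))$, $i\le N$. This gives $q^{k+1}$ laws $h_A\gamma\in\mathcal P_d(B)$.

Two of these graphs share at most $k$ points. The Hoeffding components of $h_A-1$ are indexed by subsets of the graph of $A$ with more than $k$ points. So the functions $h_A-1$ have disjoint Hermite supports. They are therefore orthogonal, and so are the vector fields $\nabla P_th_A$.

Use the oracle that answers with the Gaussian expectation whenever this is valid, and fix the algorithm's random seed. By Bessel's inequality and (3), the Gaussian answer to one query is invalid for at most $e^{2B^2}/\tau^2$ choices of $A$. After $\nu$ queries, the output is thus the same for all but $\nu e^{2B^2}/\tau^2$ choices. It remains to show that one output is correct for only $O(1)$ choices of $A$.

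*Distributions.* If $A'\ne A$, the marginal of $(P_th_{A'})\gamma$ on the graph of $A$ is Gaussian. The noised laws are therefore at mutual distance at least $3\epsilon$, and one output is correct for at most one of them.

*Scores.* Put $v_A=\nabla\log P_th_A$, so that $|v_A|\le B$. By the log-Sobolev and Pinsker inequalities, $v_A$ has norm at least $6\epsilon$ in $L^2((P_th_A)\gamma)$. Let $\hat v(x)$ be the projection of $\hat{\mathbf s}(x)+x$ onto the ball of radius $B$. This projection does not increase the error. If the output is correct for $A$, then
$$\int\hat v\cdot\nabla P_th_A\,d\gamma=\int\hat v\cdot v_A\;P_th_A\,d\gamma\ge30\epsilon^2.$$
Since $\|\nabla P_th_A\|_2\le Be^{B^2}$, Bessel's inequality allows this for at most $B^4e^{2B^2}/\epsilon^4$ choices of $A$.

Averaging over the seed gives $\frac23q^{k+1}\le\nu e^{2B^2}/\tau^2+O(1)$, where the last term is independent of $d$. ∎

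**Proof of the lower bounds in Propositions 1–3.** In each case we choose $k$ as the integer part of the claimed lower bound. If $k=0$, there is nothing to prove. Otherwise we supply an example for Lemma 8. Recall that $3\epsilon\le1/80$.

For Proposition 3, use Proposition 4 with $a=120\epsilon$ and $k=\lfloor c(B/\epsilon)^{2/3}\rfloor$. For $t\le B^{-2/3}$ in Propositions 1 and 2, use it with $a=1/2$ and $k=\lfloor cK(B,t)\rfloor$.

For the logarithmic bound, we have $\min(1,t)/\lambda_t\le Ce^{-2t}$. Hence $k\le c(Be^{-2t})^{2/5}(\log B)^{-7/5}$ with $c$ small. Since $k\ge1$, it follows that $ke^{2t}\le B$, and Proposition 5 gives an example of norm at most $B$.

For the bound that is uniform in $t$, fix $\ell\ge2$. We claim that for all $k\ge1$ and $t\ge0$ there is an example of norm at most
$$C_\ell\,k^{3/2}(1+\lambda_tk)\,(ke^{2t})^{10/\ell}.\tag{11}$$
There are three cases.

- If $k$ is bounded in terms of $\ell$, use Proposition 5 and $e^{2t}\le1+\lambda_tk$.
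- If $t\ge k^{-7/\ell}$, use Proposition 5 and $e^{2t}/\lambda_t\le1+1/(2t)\le2k^{7/\ell}$.
- Otherwise, take the least integer $q\ge q_\ell$ with $r=q^{2\ell}\ge tk^{1+6/\ell}$. For large $k$ we have $r\le C_\ell(1+tk^{1+6/\ell})\le k$, so $q\le k^{1/2\ell}$. Hence $c_\ell r/(q^{10}k\log k)\ge t$, and Proposition 6 gives (11).

Finally, let $k=\lfloor c_\theta B^{-\theta}K(B,t)\rfloor\ge1$ with $c_\theta\le1$. Then $\lambda_t\le B$, so $ke^{2t}\le2B^2$. Moreover,
$$k^{3/2}(1+\lambda_tk)\le2c_\theta B^{1-\theta}.$$
Take $\ell\ge20/\theta$, and then $c_\theta$ small. The bound (11) is then at most $B$, which completes the proof. ∎
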